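# Audited Collective Revelation: Pooling Independent Samples of Private Size under an Unknown Beta Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To pool the opinions of experts correctly, one must learn how much evidence each of them holds. The collective revelation mechanism of Goel, Reeves and Pennock does this without ground truth, but it must be given the prior, and its guarantee covers only one equilibrium. We address both limitations in the model of their main theorem: Bernoulli trials, a common beta prior, and private sample sizes.

For three or more agents with independent, possibly unbounded sample sizes, we construct a one-round, budget-balanced mechanism that is told neither the prior's parameters nor the size distributions. It has exactly three Bayes-Nash equilibria, pure or mixed: everyone is truthful, everyone exchanges the names of the two outcomes, or everyone sends a fixed report and the mechanism abstains. The main step is a rigidity theorem, which shows that finitely many moment tests expose every other way of inflating, merging or relabeling evidence. If the administrator knows which outcome is more likely a priori, a variant with a half-open report interval has truth-telling as its only equilibrium.

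**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Forecasting, peer prediction, full implementation, orthogonal polynomials

## 1. INTRODUCTION

A physician who has examined a thousand patients should count for more, in an estimate of prevalence, than one who has examined ten. Goel, Reeves and Pennock [7] showed that this weighting is possible even when nothing the physicians say can be checked. Their main theorem concerns at least three agents who privately observe Bernoulli trials under a known beta prior. It gives a game with a strict truthful equilibrium, from which the fully pooled forecast can be computed. With four or more agents, the budget can also be balanced.

An administrator might further want the mechanism to: (1) run without being given the prior, a question raised in [7]; (2) exclude equilibria in which agents report plausible but false evidence; and (3) balance its budget with as few agents as possible. Our main result, Theorem 3.3, addresses all three for beta priors and independent sample sizes. It gives one budget-balanced mechanism, for any $N\ge3$, whose only equilibria are *truth*, its *mirror* image with successes and failures exchanged, and *silence*. Thus, whenever the mechanism issues a forecast in equilibrium, every reported sample size is correct.

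The difficulty is that agents can manufacture one experiment from another. For example, suppose the prior on the success probability $p$ is uniform and everyone holds two trials. Each agent could report whether its two trials differ, and present this bit as a single trial. The agents would then be behaving exactly like honest observers of a coin with bias $2p(1-p)$. Only the shape of that coin's prior gives them away. We must rule out all such constructions, including randomized and asymmetric ones.

After reviewing earlier work, we state the model in Section 2. Section 3.1 removes the known prior and balances the budget with three agents. Section 3.2 proves the rigidity theorem, Section 3.3 uses it to determine all equilibria, and Section 3.4 gives corresponding impossibility results. Section 4 discusses limitations. The Appendix contains two computations and an extension to misspecified beliefs.

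### Background and Related Work

Table 1 compares the closest mechanisms.

| | Self-verifying | Prior unknown | Pools samples of private size | Untruthful equilibria |
|---|---|---|---|---|
| Collective revelation [7] | • | | • | not analyzed |
| Elicitation for aggregation [6] | | | • | avoided by verification |
| Collusion-resistant rewards [10] | • | | | pure strategies treated |
| Disagreement mechanism [12] | • | • | | symmetric ones pay less, except relabelings |
| Differential peer prediction [17] | • | • | | pay less, except relabelings |
| This paper | • | ◦ | • | only mirror and silence |

*Table 1: The open circle means that the beta family is known but its parameters are not. The last row assumes independent sample sizes.*

Frongillo, Chen and Kash [6] pool samples of unknown size under known conjugate priors, using one or two verified observations. Chen, Mueller-Frank and Pai [2] dispense with the prior by using higher-order beliefs in a large population. Peer prediction [15] needs no verification, and several mechanisms obtain a truthful equilibrium without knowing the prior [16, 19].

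Other equilibria are harder to control. Jurca and Faltings [10] exclude untruthful pure equilibria in several settings with binary signals and a known prior. Kong and Schoenebeck [12] and Schoenebeck and Yu [17] allow much more general priors than we do, but they rank equilibria by payment rather than eliminating them. Their guarantees also hold only up to relabeling of signals. Here a signal is a pair of counts, so a relabeling could exchange one success with a thousand failures. Matsushima and Noda [14] obtain uniqueness by admitting agents who prefer honesty, whereas our agents care only about money.

Our audit borrows from implementation theory [8]. Matsushima [13] identified *consistent deceptions*, which preserve every type's beliefs about the others' reports, as the obstacle to implementation with side payments. Bets on other agents' reports go back to Crémer and McLean [4]. Banerjee and Chen [1] combine such bets with forecasts that propagate an alarm, and our stakes and trust levels are devices of that kind. Having agents report commonly known parameters is also standard. Our main contribution is to show that the beta-Bernoulli family has only one nontrivial consistent deception, and that a fixed finite list of tests detects all others.

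## 2. THE SETTING

There are $N\ge3$ agents, and we wish to forecast a Bernoulli$(p)$ variable. We assume the following.

1. *Common beta prior.* We have $p\sim\mathrm{Beta}(\alpha,\beta)$. Write $\nu=\alpha+\beta$ and $\mu=\alpha/\nu$.

2. *Private evidence.* Agent $i$ observes $n_i\ge1$ trials. The vector of sizes is independent of $p$. Given $p$ and the sizes, all trials are independent Bernoulli$(p)$. The agent's *type* is its count of successes and failures, $d_i=(s_i,f_i)\in D=\mathbb Z_{\ge0}^2\setminus\{(0,0)\}$.

3. *Independent sizes.* The $n_i$ are independent. Their distributions are arbitrary, and may be different, deterministic or unbounded.

4. *Rational, risk-neutral play.* Agents report simultaneously, randomize independently, and maximize expected payment.

The prior and the size distributions form the *environment*. It is common knowledge among the agents and unknown to the administrator, who wants the pooled forecast

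$$p^*=\mathbb E[p\mid d_1,\dots,d_N]=\frac{\alpha+\sum_i s_i}{\nu+\sum_i n_i}.\tag{2.1}$$

A type is *possible* if it has positive probability. Every combination of possible types then has positive probability, a fact we call *full support*. In an *equilibrium*, every possible type almost surely plays a best response. The equilibrium is *strict* if these best responses are unique. We identify strategies that agree on possible types.

Assumption 3 is not needed in [7], nor in Theorem 3.1 below. Proposition 3.1 shows that it cannot simply be dropped from our main theorem.

## 3. A MECHANISM FOR AUDITED REVELATION

Agents 1, 2 and 3 form a *panel*, and $i,j,k$ denote distinct panel members unless stated otherwise. Each panel member reports its evidence and describes the environment. Each transfer within the panel goes from a payer $k$ to a recipient $i$ and is computed from the description given by the *referee* $j$. The budget therefore balances automatically.

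We first make truth-telling a strict equilibrium. We then let agents bet that their peers will not behave as the reports predict. If nobody wants to bet, rigidity implies that the reports are truthful or mirrored. If somebody does, trust unravels and the mechanism abstains.

### 3.1 The Basic Mechanism

For $d=(s,f)$, put $|d|=s+f$ and $x(d)=s/|d|$. Let $\langle g\rangle_d$ be the mean of $g$ under $\mathrm{Beta}(\alpha+s,\beta+f)$.

Let $J_0=1,\ J_1=p-\mu,\ J_2,\dots$ be the monic orthogonal polynomials of the prior. These shifted Jacobi polynomials form an orthogonal basis of $L^2$ of the prior. Their zeros lie in $(0,1)$ [3], so $|J_r|\le1$ on $[0,1]$. Define

$$h_r(d)=\langle J_r\rangle_d,\qquad \rho_r(n)=\prod_{a=0}^{r-1}\frac{n-a}{\nu+n+a}.$$

As $r$ grows, $\rho_r(n)$ decreases strictly from $\rho_0(n)=1$ until it reaches zero at $r=n+1$, and then stays there. The next lemma is known; see Diaconis, Khare and Saloff-Coste [5].

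**LEMMA 3.1.** *If $d$ records $n$ trials, then $\mathbb E[h_r(d)\mid p]=\rho_r(n)J_r(p)$. In particular, $h_r(0,n)=\rho_r(n)J_r(0)$, and $h_r(d)=0$ whenever $|d|<r$.*

PROOF. The operator $Tg=\mathbb E[\langle g\rangle_d\mid p]$ is self-adjoint, since $\mathbb E[g_1Tg_2]=\mathbb E[\langle g_1\rangle_d\langle g_2\rangle_d]$. We have
$$\langle p^r\rangle_d=\prod_{a=0}^{r-1}\frac{\alpha+s+a}{\nu+n+a}.$$
The binomial factorial moments show that $Tp^r$ equals $\rho_r(n)p^r$ plus lower-degree terms. Thus $TJ_r-\rho_r(n)J_r$ has degree below $r$ and is orthogonal to all polynomials of degree below $r$, so it vanishes. For the last two claims, set $p=0$, and note that $\mathbb E h_r(d)^2=\rho_r(n)\mathbb EJ_r^2$. □

Next we separate each type from all the others. Put
$$\Delta(d,e)=\sum_{r=1}^2\big(h_r(d)-h_r(e)\big)^2,\qquad \delta(d)=\min\Big\{1,\inf_{e\ne d}\Delta(d,e)\Big\}.$$

**LEMMA 3.2.** *For every $d\in D$, the number $\delta(d)$ is positive and continuous in $(\alpha,\beta)$.*

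PROOF. The pair $(h_1,h_2)$ is an invertible affine function of the first two posterior moments, which determine a beta distribution. So $\Delta(d,e)>0$ for $e\ne d$. The posterior variance is a continuous function of $(h_1,h_2)$. It is positive at $d$ and at most $1/(4|e|)$ at $e$. Hence some neighborhood of $(h_1(d),h_2(d))$ contains the pairs of only finitely many $e$, and $\delta(d)>0$.

Since $\nu+|e|\ge1$, the two posterior moments have derivatives in $\alpha,\beta$ bounded uniformly in $e$. The functions $\Delta(d,e)$ are therefore equicontinuous in the prior, and their infimum is continuous. □

For $r\in\{1,2\}$, let $\xi_1,\dots,\xi_r$ be the zeros of $J_r$. If $|e|\ge r$, let $\hat J_r(e)$ be the average of $\prod_{a=1}^r(X_a-\xi_a)$ over ordered $r$-tuples of distinct trials recorded in $e$. This is an unbiased estimate of $J_r(p)$. Define the quadratic score
$$B_r(d,e)=2h_r(d)\hat J_r(e)-h_r(d)^2,$$
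and set $B_r(d,e)=0$ if $|e|<r$. Then $|B_r|\le3$. When scored against at least $r$ genuine trials of other agents, a type $d$ that reports $d'$ loses $(h_r(d')-h_r(d))^2$ in expectation. Finally, put
$$\varepsilon=\tfrac1{24}\min\{\delta(1,0),\delta(0,1)\}.$$

In the *basic mechanism*, every agent reports evidence $e_i\in D$. Each panel member also reports a prior, encoded as $\omega_i=\big(\frac{\alpha_i}{1+\alpha_i},\frac{\beta_i}{1+\beta_i}\big)$. For each of the six orderings of the panel, $k$ pays $i$

$$A_{ij}=B_1(e_i,e_j)+B_2(e_i,e_j)+\varepsilon\,\mathbf 1\{|e_j|=|e_k|=1\}\,B_2(e_i,e_j+e_k)-\|\omega_i-\omega_j\|^2,\tag{3.1}$$

where $B_r$ and $\varepsilon$ are computed from $\omega_j$. Agent 3 pays each agent $i>3$
$$A_i=B_1(e_i,e_1+e_2)+B_2(e_i,e_1+e_2),$$
computed from $\omega_1$. The output is (2.1), evaluated at agent 1's reported prior and the reported evidence.

Scoring two moments, and charging scores to agents who cannot affect them, both come from [7]. With three agents, the payer can affect the third term of (3.1). The point of using $J_2$ is that this term vanishes when the payer's own incentives are weak.

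**THEOREM 3.1.** *Let $N\ge3$, and allow any joint distribution of sample sizes in place of Assumption 3. For every beta prior, truth-telling is a strict equilibrium of the basic mechanism, with output $p^*$. Payments sum to zero at every report profile.*

PROOF. Condition on the sizes and let the other agents be truthful. Suppose panel member $i$ reports $e\ne d_i$, and write $\Delta=\Delta(d_i,e)$. The agent receives $A_{ij}+A_{ik}$ and pays $A_{jk}+A_{kj}$. It affects the latter two amounts only through their third terms.

If $n_j=n_k=1$, those terms vanish, because $h_2(d_j)=h_2(d_k)=0$. The agent's expected receipts fall by at least $2\varepsilon\Delta$.

Otherwise, one of the two peers holds at least two trials, and expected receipts fall by at least $\Delta$. The amount paid changes by at most $12\varepsilon$, and it changes only if $|d_i|=1$ or $|e|=1$. In that event $\Delta\ge24\varepsilon$. So the net loss is at least $\Delta/2$.

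In both cases,
$$\text{the expected net loss from reporting } e\ne d_i \text{ is at least } \varepsilon\,\delta(e)>0.\tag{3.2}$$
Reporting $\omega_i$ in place of the true $\omega$ costs a further $2\|\omega_i-\omega\|^2$. An agent outside the panel is scored against at least two trials, so it too loses by lying. Agent 3 cannot affect its payments to these agents. □

### 3.2 A Test for Fabricated Evidence

We now restore Assumption 3 and put $\lambda_{j,r}=\mathbb E\rho_r(n_j)$. This sequence starts at $\lambda_{j,0}=1$ and decreases strictly in $r$ as long as it is positive.

A *description* $\omega'$ consists of a prior $(\alpha',\beta')$, encoded as above, and numbers
$$1>\lambda'_{j,1}>\lambda'_{j,2}\ge\lambda'_{j,3}\ge0\qquad(j=1,2,3).$$
Descriptions form a convex set $\Omega\subset[0,1]^{11}$. The *true description* lists the true prior and the true $\lambda_{j,r}$. Primes mark objects computed from $\omega'$, and we set $\lambda'_{j,0}=1$.

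For each ordering $(i,j,k)$ of the panel, let $\psi_{ij}\in[-2,2]^9$ be the vector of test statistics

$$\begin{aligned}
(\mathrm a_{rl})\quad& h'_r(e_j)\,h'_l(e_k)-\lambda'_{j,r}\lambda'_{k,l}\,\langle J'_rJ'_l\rangle'_{e_i},&& rl\in\{10,20,30,11,21,22\},\\
(\mathrm b)\quad& x(e_j)-\langle p\rangle'_{e_i},\\
(\mathrm c_r)\quad& \rho'_r(|e_j|)-\lambda'_{j,r},&& r\in\{2,3\}.
\end{aligned}$$

**DEFINITION 3.1.** *Fix a description $\omega'$, and let each panel member produce $e_i$ from $d_i$ using private randomness. These claims* pass the audit *if $\mathbb E[\psi_{ij}\mid d_i,e_i]=0$ almost surely for all $i\ne j$. They are* truthful *if $\omega'$ is true and $e_i=d_i$. They are* mirrored *if $\omega'$ is the true description with $\alpha,\beta$ exchanged and $e_i=(f_i,s_i)$.*

**THEOREM 3.2 (Rigidity).** *In every environment of Section 2, claims pass the audit if and only if they are truthful or mirrored.*

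PROOF. Truthful claims pass $(\mathrm a_{rl})$ because Lemma 3.1 gives
$$\mathbb E[h_r(d_j)h_l(d_k)\mid p]=\lambda_{j,r}\lambda_{k,l}J_r(p)J_l(p).$$
They pass (b) by unbiasedness and $(\mathrm c_r)$ by independence of the sizes. Mirrored claims are truthful claims about the opposite outcome, so they pass as well.

Conversely, suppose the claims pass. Write $\mathbb E_i=\mathbb E[\,\cdot\mid d_i]$ and $T_ig=\mathbb E[\mathbb E_ig\mid p]$. The operator $T_i$ is bounded on $L^2$ of the prior, and $T_iJ_r=\lambda_{i,r}J_r$. Put $G_{j,r}(p)=\mathbb E[h'_r(e_j)\mid p]$. The pairs $(d_i,e_i)$ are independent given $p$, so test $(\mathrm a_{rl})$ says
$$\mathbb E_i[G_{j,r}G_{k,l}]=\lambda'_{j,r}\lambda'_{k,l}\,\langle J'_rJ'_l\rangle'_{e_i}.$$

*Step 1: the claims describe a coin whose bias is a polynomial $q(p)$.* Let $g_j=G_{j,1}/\lambda'_{j,1}$. Test $(\mathrm a_{11})$ gives $\mathbb E_i[g_jg_k]=\langle (J'_1)^2\rangle'_{e_i}>0$, so no $g_j$ is zero. Test $(\mathrm a_{10})$ gives $h'_1(e_i)=\mathbb E_ig_j$. Conditioning on $p$, we obtain
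$$\lambda'_{i,1}\,g_i=T_ig_j\qquad(i\ne j).\tag{3.3}$$
Hence $g_1$ is an eigenfunction of $T_1T_2$ with positive eigenvalue $\lambda'_{1,1}\lambda'_{2,1}$. The positive terms of the sequence $\lambda_{1,r}\lambda_{2,r}$ are distinct, so $g_1$ is a multiple of a single $J_m$.

By (3.3), each $g_j=a_jJ_m$ with $a_j\ne0$, and $\lambda'_{i,1}a_i=\lambda_{i,m}a_j=\lambda_{i,m}a_k$. It follows that the $a_j$ have a common value $a$ and that
$$\lambda_{i,m}=\lambda'_{i,1}\in(0,1).\tag{3.4}$$
In particular $m\ge1$. Set $q=\mu'+aJ_m$, so that $g_j=J'_1(q)$. Tests $(\mathrm a_{10})$ and $(\mathrm a_{11})$ now show that
$$\langle\phi\rangle'_{e_i}=\mathbb E_i\,\phi(q)\tag{3.5}$$
for every polynomial $\phi$ of degree at most two.

*Step 2: $q$ has a rescaled beta distribution.* We first observe that, for $r\in\{2,3\}$,
$$\text{if (3.5) holds for }\phi=J'_r\text{ and all }i,\text{ then }J'_r(q)\perp J_0,\dots,J_m.\tag{3.6}$$
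Indeed, in that case $G_{j,r}=T_j[J'_r(q)]$. Conditioning test $(\mathrm a_{r0})$ on $p$ gives $T_i(T_j-\lambda'_{j,r})[J'_r(q)]=0$. This operator multiplies $J_l$ by $\lambda_{i,l}(\lambda_{j,l}-\lambda'_{j,r})$. For $l\le m$ the multiplier is positive, by (3.4) and $\lambda'_{j,1}>\lambda'_{j,r}$.

Apply (3.6) to $Q=J'_2(q)$, which equals $a^2J_m^2$ plus a combination of $1$ and $J_m$. We find that $J_m^2\perp J_l$ for $0<l<m$. By Lemma A.1:

- $q$ is an affine function of a polynomial $Y$ that maps $[0,1]$ onto itself, and $Y(p)$ is beta distributed;
- $Y=p$ if $m=1$, while $Y$ has a zero in $(0,1)$ if $m\ge2$;
- $Q$ lies in the span of $1,J_m,J_{2m}$, so (3.6) gives $Q=a^2J_{2m}$.

Thus $q$ has a beta distribution rescaled to the interval $[u,v]=q([0,1])$. Moreover, $J'_1$, $J'_2$ and $J'_1J'_2$ have mean zero both under this distribution and under the claimed prior. The two distributions therefore share their first three moments.

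*Step 3: $0<q(p)<1$ for $0<p<1$.* Let $x_j(p)=\mathbb E[x(e_j)\mid p]$. This is a uniformly convergent mixture of polynomials, so it is continuous on $[0,1]$. Test (b) and (3.5) give
$$T_i(x_j-q)=0\qquad(i\ne j).\tag{3.7}$$
Choose $j$ so that the supremum of its possible sample sizes is smallest in the panel, and fix $i\ne j$. If $\lambda_{i,r}>0$, then $x_j-q\perp J_r$ by (3.7). If $\lambda_{i,r}=0$, then $n_i<r$ and hence $n_j<r$ almost surely. In that case $\mathbb E[x_jJ_r]=\mathbb E[x(e_j)h_r(d_j)]=0$, and also $q\perp J_r$ because $r>m$. Hence $x_j=q$.

Given any $p\in(0,1)$, every possible type of $j$ has positive probability. So $x_j(p)\in\{0,1\}$ would make $x(e_j)$, and therefore $q$, constant. (This is the familiar obstruction to Bernoulli factories [11].) The claim follows, and $[u,v]\subseteq[0,1]$.

*Step 4: $[u,v]=[0,1]$.* By Lemma A.2, it suffices to show that $u=0$, or that $v=1$, or that the fourth moments also agree.

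Suppose first that $\lambda'_{j,2}=0$ for some $j$. Test $(\mathrm c_2)$ forces $|e_j|=1$ almost surely, so
$$h'_1(e_j)=\frac{x(e_j)-\mu'}{\nu'+1},\qquad x(e_j)\in\{0,1\}.$$
Then $x_j-\mu'=(\nu'+1)G_{j,1}$ is a multiple of $J_m$. So is $x_j-q$, and (3.7) and (3.4) give $x_j=q$.

Now $h'_1(e_j)$ is nonzero and its sign determines $x(e_j)$. For a possible type $d_j=(0,n)$, equation (3.5) and Lemma 3.1 give $h'_1(e_j)=a\rho_m(n)J_m(0)$. Its sign is therefore the same for all such $n$. These are the only types that occur at $p=0$, so $q(0)=x_j(0)\in\{0,1\}$. Hence $u=0$ or $v=1$.

Suppose instead that every $\lambda'_{j,2}$ is positive. We have $G_{j,2}=T_jQ=\lambda_{j,2m}Q$. Test $(\mathrm a_{22})$ makes $\mathbb E_i[G_{j,2}G_{k,2}]$ positive, so every $\lambda_{j,2m}$ is positive. The identity $T_i(T_j-\lambda'_{j,2})Q=0$ from Step 2 then gives $\lambda'_{j,2}=\lambda_{j,2m}$.

Test $(\mathrm a_{21})$ now reduces to (3.5) for $\phi=J'_2J'_1$, so (3.5) holds for all cubics. By (3.6) with $r=3$, we get $\mathbb E[J'_3(q)J'_1(q)]=0$. The monic quartic $J'_3J'_1$ also has mean zero under the claimed prior, so the fourth moments agree.

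*Step 5: conclusion.* By Step 4, $q=Y$ or $q=1-Y$. By Step 3, $Y$ has no zero in $(0,1)$. So $m=1$, and $q=p$ or $q=1-p$.

Two moments determine a beta distribution. Hence the claimed prior is the distribution of $q$ and, by (3.5), each claimed posterior is the true posterior of $q$. Subtracting parameters gives $e_i=d_i$ if $q=p$, and $e_i=(f_i,s_i)$ if $q=1-p$. Finally, (3.4) and the tests $(\mathrm c_r)$ give $\lambda'_{j,r}=\lambda_{j,r}$. □

### 3.3 The Audited Mechanism

The administrator sees only one report profile and cannot compute the expectations in Definition 3.1. The agents can, and we pay them to do so.

Each panel member now reports a description $\omega_i\in\Omega$, evidence $e_i\in D$, *stakes* $t_i=(t_{ij},t_{ik})\in[-2,2]^{18}$, and a *trust level* $c_i\in[0,1]$. Other agents report only evidence. Fix any $\omega^\circ\in\Omega$ and $e^\circ\in D$, and put
$$\eta(e)=\frac{\varepsilon\,\delta(e)}{100},\qquad \gamma_j=\frac{c_j^2}{1+\|t_j\|^2},\qquad R_i=\|\omega_i-\omega^\circ\|^2+\mathbf 1\{e_i\ne e^\circ\}+\|t_i\|^2.$$
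For each ordering of the panel, $k$ pays $i$

$$W_{ij}=c_j\Big[A_{ij}+\eta(e_i)\big(2\,t_{ij}\cdot\psi_{ij}-\|t_{ij}\|^2\big)\Big]-(1-c_j)R_i-(c_i-\gamma_j)^2.\tag{3.8}$$

Here $A_{ij}$, $\eta$ and $\psi_{ij}$ are computed from $\omega_j$, and the last term of (3.1) compares full descriptions. Agent 3 pays each $i>3$ the amount $c_1A_i-(1-c_1)\mathbf 1\{e_i\ne e^\circ\}$. The mechanism abstains if $c_1=0$, and otherwise outputs the same forecast as the basic mechanism.

In the profiles *truth* and *mirror*, all agents make truthful or mirrored claims respectively, with $t_i=0$ and $c_i=1$. In *silence*, panel members report $(\omega^\circ,e^\circ,0,0)$ and the others report $e^\circ$.

**THEOREM 3.3 (Main theorem).** *Let $N\ge3$. The audited mechanism does not depend on the environment. Its payments are bounded, are continuous in the reports, and always sum to zero. For every beta prior and all independent sample-size distributions, it has exactly three equilibria, pure or mixed, and each is strict:*

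1. *truth, with output $p^*$;*
2. *mirror, with output $1-p^*$;*
3. *silence, in which the mechanism abstains.*

PROOF. The assertions about payments follow from the construction and Lemma 3.2. Observe that a payer affects (3.8) only through its evidence. Thus $\omega_i,t_i,c_i$ enter the payoff of panel member $i$ only through $W_{ij}+W_{ik}$.

*The three profiles are strict equilibria.* Against truth, a panel member's payoff is its basic payoff, plus its stake terms, minus $2(c_i-1)^2$. If it reports $e\ne d_i$, its 18 stakes earn at most $18\cdot4\,\eta(e)<\varepsilon\delta(e)$ in expectation. By (3.2), the deviation loses. If it reports $d_i$, all tests have mean zero, so any nonzero stake loses. A false description or $c_i\ne1$ also loses. Agents outside the panel are covered by Theorem 3.1.

Exchanging the names of the outcomes gives the same conclusion for mirror. Against silence, a panel member maximizes $-2R_i-2c_i^2$, and every other agent strictly prefers $e^\circ$.

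*Trust is all or nothing.* Consider any equilibrium. Optimizing $c_i$ gives
$$c_i=\tfrac12\,\mathbb E_i[\gamma_j+\gamma_k].\tag{3.9}$$
Taking expectations and summing over the panel yields $\sum_j\mathbb E[c_j-\gamma_j]=0$. Since $\gamma_j\le c_j$, we have $\gamma_j=c_j$ almost surely. That is, either $c_j=0$, or $c_j=1$ and $t_j=0$.

If some possible type of $i$ has $c_i=1$, then (3.9) and full support give $\gamma_j=\gamma_k=1$ almost surely. All trust levels are then one, and all stakes are zero. Otherwise all trust levels are zero, and each agent's unique best response is its silent report.

*Full trust implies truth or mirror.* Suppose all trust levels are one and all stakes are zero. Since $\Omega$ is convex, optimizing $\omega_i$ gives $\omega_i=\frac12\mathbb E_i[\omega_j+\omega_k]$. Take the inner product with $\omega_i$, take expectations, and sum over the panel. This yields
$$\sum_{i<j}\mathbb E\|\omega_i-\omega_j\|^2=0.$$
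Each $\omega_i$ is a function of $d_i$, so by full support all three equal one constant description $\omega'$.

Given $d_i$ and $e_i$, the unique optimal stake is now $t_{ij}=\mathbb E[\psi_{ij}\mid d_i,e_i]$. The stakes are zero, so the claims pass the audit. By Theorem 3.2, they are truthful or mirrored. The unique best response of each remaining agent is to report in the same way. □

**COROLLARY 3.1.** *In the setting of Theorem 3.3, restricting trust levels to $(0,1]$ leaves exactly truth and mirror. If it is known that $\alpha<\beta$, restricting descriptions accordingly leaves exactly truth and silence, and likewise for $\alpha>\beta$. With both restrictions, truth is the unique equilibrium.*

PROOF. The surviving profiles remain strict equilibria. If all trust levels are positive, so is the right side of (3.9), which is therefore still the optimal choice. The restricted set of descriptions is convex, so the optimal description is also still available. The proof of Theorem 3.3 thus applies and gives no new equilibria. □

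In particular, when the prior is known, as in [7], and is asymmetric, truth can be made the unique equilibrium for all independent size distributions.

### 3.4 Limits on Any Mechanism

Consider one-round mechanisms whose output and bounded payments depend only on reports. Call one *correct* in an environment if some equilibrium outputs the pooled forecast almost surely. Parts 1 and 2 below adapt observations from [12] and [18].

**PROPOSITION 3.1.**

1. *A mechanism that is correct in every environment of Section 2 has, in each of them, an equilibrium with output $1-p^*$.*
2. *If a mechanism has a mixed Nash equilibrium when agents observe nothing, it has an equilibrium that ignores all evidence.*
3. *For $N=2$, no budget-balanced mechanism has a strict equilibrium in which some report depends on the evidence.*
4. *For a mechanism as in part 1, some correlated distribution of sample sizes admits an equilibrium that always issues a forecast, and that forecast is independent of $p$.*
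5. *A mechanism that is correct for all priors on $[0,1]$, beta or not, has an equilibrium in some beta environment whose forecast is neither $p^*$ nor $1-p^*$.*

PROOF. (1) Agents exchange successes with failures and play the correct equilibrium for $\mathrm{Beta}(\beta,\alpha)$.

(2) Every type plays the given Nash strategy. Evidence then says nothing about the others' reports.

(3) Suppose agent 1's report depends on its evidence. Let $V$ be its expected payoff, and let $V_0$ be its payoff when the two reports are drawn independently from their equilibrium marginals. Either agent can produce that distribution by deviating alone. Strictness for agent 1 gives $V_0<V$, while optimality for agent 2 gives $-V_0\le-V$, a contradiction.

(4) Let $n_i=1+z_i$, where the $z_i$ are flips of a second coin whose bias is uniform and independent of $p$. Each agent treats $z_i$ as its only trial and plays the correct equilibrium for that coin. Its real outcomes carry no further information about the others' reports.

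(5) Take the uniform prior and $n_i=2$. Let $z_i$ indicate that agent $i$'s trials differ. Agents play the correct equilibrium for single flips of a coin with bias $2p(1-p)$. By symmetry, types $(2,0)$ and $(0,2)$ hold the same belief about that bias, so this is an equilibrium. Its output is always below $1/2$, whereas $p^*$ and $1-p^*$ each exceed $1/2$ with positive probability. □

## 4. DISCUSSION

In the beta-Bernoulli model with independent sizes, the amount of evidence behind an opinion is determined by how that opinion relates to the opinions of others. This is why an administrator who knows only the family of priors can obtain the correct sample sizes in every equilibrium that yields a forecast. By Proposition 3.1, some knowledge of the prior is necessary for our main theorem.

The guarantee has costs. Three agents each report 32 numbers, where [7] asks for two, and they must know the distributions of the panel's sample sizes. We do not treat the normal observations also covered in [7], or colluding agents who share randomness or evidence. Nor do we show that agents will choose truth over silence. An administrator willing to subsidize can make every agent prefer truth to silence by paying it a large multiple of another agent's trust level, which changes no best response. Corollary 3.1 removes silence outright, but through an open-ended report interval, a device subject to criticisms like those in [9].

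The audit is also exact, so an arbitrarily small error in the model can destroy the truthful equilibrium. Appendix B repairs this for bounded sample sizes and a compact set of priors, though without an explicit tolerance. A quantitative form of Theorem 3.2, and an analog for Dirichlet priors, are left open.

## APPENDIX

## A. TWO FACTS ABOUT BETA DISTRIBUTIONS

**LEMMA A.1.** *Let $m\ge1$, and suppose $J_m^2\perp J_l$ for $0<l<m$. Then $J_m^2\in\mathrm{span}\{1,J_m,J_{2m}\}$. Moreover, $J_m$ is an affine function of a polynomial $Y$ that maps $[0,1]$ onto itself, with $Y(p)$ beta distributed. If $m=1$ then $Y=p$, and if $m\ge2$ then $Y$ has a zero in $(0,1)$.*

PROOF. The case $m=1$ is immediate. For $m\ge2$ we use the Jacobi recurrence $pJ_r=J_{r+1}+b_rJ_r+w_rJ_{r-1}$ [3]. Here $w_r=\mathbb EJ_r^2/\mathbb EJ_{r-1}^2$, $b_0=\mu$, and
$$b_r=\frac12+\frac{(\alpha-\beta)(\nu-2)}{2(2r+\nu-2)(2r+\nu)}\qquad(r\ge1).$$
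Therefore
$$0=\frac{\mathbb E[J_m^2J_1]}{\mathbb EJ_m^2}=b_m-b_0=\frac{2m(m+\nu-1)(\beta-\alpha)}{\nu(2m+\nu-2)(2m+\nu)},$$
so $\alpha=\beta$ and $J_2=(p-\frac12)^2-w_1$.

If $m=2$, take $Y=(2p-1)^2\sim\mathrm{Beta}(\frac12,\alpha)$, which vanishes at $p=\frac12$. The quartic $J_2^2$ is even about $\frac12$, so it lies in the span of $1,J_2,J_4$.

If $m\ge3$, we use the values of the recurrence coefficients for $\alpha=\beta$:
$$w_1=\frac1{4(\nu+1)},\qquad w_r=\frac{r(r+\nu-2)}{4(2r+\nu-1)(2r+\nu-3)}\quad(r\ge2).$$
Squaring $(p-\frac12)J_m=J_{m+1}+w_mJ_{m-1}$ and taking expectations gives
$$0=\frac{\mathbb E[J_m^2J_2]}{\mathbb EJ_m^2}=w_m+w_{m+1}-w_1=\frac{m(m+\nu-1)(\nu-1)}{2(\nu+1)(2m+\nu-3)(2m+\nu+1)}.$$
So $\alpha=\beta=\frac12$. Then $2p-1=\cos\theta$ with $\theta$ uniform on $[0,\pi]$, and $J_r$ is proportional to $\cos r\theta$. Take $Y=(1+\cos m\theta)/2\sim\mathrm{Beta}(\frac12,\frac12)$, which vanishes at $\theta=\pi/m$. The span claim follows from $2\cos^2m\theta=1+\cos2m\theta$. □

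The second fact is a form of Pearson's classical method of moments.

**LEMMA A.2.** *Let $Z$ have a beta distribution rescaled to $[u,v]$, and let $Z_0$ have a beta distribution on $[0,1]$. Suppose their first three moments agree. If $u=0$, or $v=1$, or their fourth moments agree, then $[u,v]=[0,1]$.*

PROOF. Let $\sigma(z)$ be $(z-u)(v-z)$ divided by the sum of the shape parameters of $Z$. Define $\sigma_0$ in the same way for $Z_0$. Integration by parts gives
$$(r+1)\,\mathbb E[\sigma(Z)Z^r]=\mathbb E[(Z-\mathbb EZ)Z^{r+1}],$$
and likewise for $Z_0$. Put $P=\sigma-\sigma_0$, a polynomial of degree at most two. If the moments agree up to order $r+2$, then $\mathbb E[P(Z)Z^r]=0$.

With four matching moments, we obtain $\mathbb EP(Z)^2=0$. With a common endpoint $z_0$, write $P(z)=(z-z_0)L(z)$, where $\deg L\le1$. Three matching moments give $\mathbb E[(Z-z_0)L(Z)^2]=0$, and $Z-z_0$ has constant sign. In either case $P=0$, so $\sigma$ and $\sigma_0$ have the same roots. □

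## B. THE CASE OF MISSPECIFIED BELIEFS

Fix $N\ge3$, a bound $K$, and a compact set of parameters $(\alpha,\beta)$ in $(0,\infty)^2$. Let $\mathcal E$ be the compact set of environments with such priors and with all sample sizes at most $K$.

Let $0<\tau<\frac12$. A *$\tau$-perturbation* of an environment gives each type an arbitrary belief about the others' evidence, subject to each probability being between $1-\tau/2$ and $1+\tau/2$ times its Bayesian value. These beliefs need not come from a common prior. We continue to write $p^*$ for the unperturbed pooled forecast.

The *$\tau$-tolerant mechanism* modifies the audited mechanism in two ways. First, reported evidence must have size at most $K$, and descriptions must lie in the convex hull of the true descriptions of $\mathcal E$, a compact subset of $\Omega$. We choose $\omega^\circ,e^\circ$ within these sets. Second,
$$\gamma_j=\chi\big(\max\{1-c_j,\|t_j\|_\infty\}\big),$$
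where $\chi$ equals one on $[0,\tau]$, equals zero on $[2\tau,\infty)$, and is linear in between.

**THEOREM B.1.** *Fix $\zeta>0$. For all sufficiently small $\tau$, the $\tau$-tolerant mechanism has the following properties in every $\tau$-perturbation of every environment in $\mathcal E$.*

1. *There is a strict equilibrium with true evidence and output $p^*$.*
2. *In every equilibrium other than silence, either all evidence is true and the output is within $\zeta$ of $p^*$, or all evidence is mirrored and the output is within $\zeta$ of $1-p^*$.*

PROOF. Let $V_i$ be agent $i$'s net payment with the last term of (3.8) deleted from every transfer. It is continuous on a compact report space and depends on neither $\tau$ nor $c_i$. The deleted terms do not depend on $(\omega_i,e_i,t_i)$. So a best response chooses these three components to maximize the expectation of $V_i$, and chooses $c_i$ by (3.9), both under the agent's perturbed belief.

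We use the following continuity fact. Suppose that $\tau\to0$, that the environments converge, and that the strategies converge weakly to truth on the types possible in the limit. Then eventually every best response reports true evidence, and the reported descriptions converge to the true one.

To see this, note that the Bayesian belief of each $d$ with $|d|\le K$ is well defined and continuous in the environment, whether or not $d$ is possible. The proof of Theorem 3.3 shows that against truth each such $d$ has a unique maximizer of expected $V_i$, namely the truthful one. By compactness, maximizers along the sequence converge to it, and the set of evidence reports is finite. The same holds for mirror.

For part 1, let everyone report true evidence. Let panel members also report the true description, $c_i=1$, and stakes equal to their perturbed expectations of the tests. Then $\|t_i\|_\infty\le\tau$, so every $\gamma_i=1$ and full trust is uniquely optimal. By the continuity fact and compactness of $\mathcal E$, every best response reports true evidence once $\tau$ is small, uniformly over environments and perturbations. Given true evidence, the stated description and stakes are uniquely optimal.

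For part 2, consider the ratio of a type's Bayesian belief to the unconditional distribution of the others' evidence. This ratio does not involve the size distributions, and it is positive and continuous in the prior. Hence there is $\kappa>0$, depending only on $\mathcal E$, such that every perturbed belief lies between $\kappa$ and $1/\kappa$ times the unconditional distribution.

In an equilibrium, let $z=\max_j\mathbb E[1-\gamma_j]$, computed in the unperturbed environment. Suppose $z\ge4\tau/\kappa$, with the maximum attained by $j$. By (3.9), the other two panel members always have $1-c\ge2\tau$, so their values of $\gamma$ vanish. Then $c_j=0$ and $\gamma_j=0$. All trust levels therefore vanish, and the equilibrium is silence. In every other equilibrium, $z<4\tau/\kappa$, and so
$$1-c_i\le\frac{4\tau}{\kappa^2},\qquad \Pr\big(\|t_i\|_\infty\ge2\tau\big)\le\frac{4\tau}{\kappa}.\tag{B.1}$$

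Suppose part 2 fails along a sequence $\tau\to0$. Extend the strategies arbitrarily to impossible types, and pass to a subsequence on which the environments converge and the strategies converge weakly. By (B.1), the limit has full trust and zero stakes almost surely. By continuity, every possible type in the limit almost surely maximizes expected $V_i$.

The last part of the proof of Theorem 3.3 uses only these properties, so the limit is truth or mirror. The continuity fact now shows that, far along the sequence, all evidence is true or all is mirrored, and the descriptions converge accordingly. Since $c_1>0$ by (B.1), the mechanism issues a forecast, which is eventually within $\zeta$ of $p^*$ or of $1-p^*$ respectively. This contradicts the choice of the sequence. □
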